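# Learning an Agent from Scratch: The Power and Limits of Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who repeatedly offers menus of strategies to an agent with $n$ actions and an unknown utility function. With one strategy per round, finding a good commitment can take exponentially many rounds. Existing menu algorithms for general problems require either a finite list of candidate types or an oracle that already knows how to induce every action. We remove both requirements and determine what menus can achieve without them.

In every linear principal-agent problem, $O(1/\gamma+n\log(n/\varepsilon))$ rounds suffice to find an $\varepsilon$-optimal commitment, where $\gamma$ is the inducibility gap of the optimal action. The bound does not depend on the dimension of the strategy space. We also show that $\Omega(1/\gamma)$ rounds are necessary, so Stackelberg games without a gap remain exponentially hard under arbitrary menus.

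Contract design escapes this barrier. With hidden actions, any number of outcomes, and no gap or distributional assumption, $O(n\log(n/\varepsilon))$ rounds suffice to learn an $\varepsilon$-optimal bounded contract. For small $\varepsilon$ this is optimal up to a factor of $\log n$.

## 1 Introduction

A party who designs incentives often does not know what the other party can be induced to do. An employer may be unaware of the most productive way to do a job. A defender may be unaware of an attack that pays off under only a few patrol schedules. Such an action stays invisible until the *principal* (she) happens to play a strategy that induces the *agent* (he) to take it. In high dimension, this can take exponentially many rounds (Peng et al. 2019).

Han, Albert, and Xu (2024) proposed letting the principal post a *menu* of strategies and observe which one the agent selects. They showed that one menu identifies the agent within a generic finite list of types, and that one menu solves the hard instance of Peng et al. Without a list of types, however, their algorithm needs an *action-informed oracle*, which supplies an inducing strategy for every action. Finding those strategies is the very task that is exponentially hard without menus. Can menus find them?

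A simple example shows why they might. Suppose the principal knows the agent's payoffs for some of his actions, and let $f(x)$ be the best of these payoffs under strategy $x$. She posts the menu $\{x: f(x)\le t\}$. No known action earns more than $t$ on this menu. If an unknown action earns more than $t$ anywhere on it, the agent will reveal an unknown action. One round thus inspects a polytope that may have exponentially many vertices. It inspects only one *utility level*, though, and the principal never observes the utilities needed to construct it.

We show that the cost of constructing these menus can be amortized, so that the complexity of learning is governed by the number of levels that must be inspected. This leads to three results.

1. **General problems.** In $O(1/\varepsilon+n\log n)$ rounds, the principal learns a model whose choice from *every* menu is $\varepsilon$-optimal for the agent (Theorem 1). In $O(1/\gamma+n\log(n/\varepsilon))$ rounds, she finds an $\varepsilon$-optimal commitment (Theorem 2).
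2. **Contract design.** Few levels matter here. With hidden actions, $O(n\log(n/\varepsilon))$ rounds suffice in every instance, which gives regret $O(n\log(nT))$ over $T$ rounds (Theorem 3).
3. **Limits.** In Stackelberg games, $\Omega(1/\gamma)$ levels may have to be inspected. No menu algorithm is therefore polynomial in the size of the game (Theorem 4).

### 1.1 Related Work

The closest work is Han, Albert, and Xu (2024), whose interaction model we adopt. We also use their observation that a choice from a ball reveals the direction of a payoff vector. Zuo (2026) uses menus for pricing against a buyer with a one-dimensional type. Wu, Zhong, and Yang (2025) learn mechanisms that assign a lottery to each reported type. In our model, as in that of Han et al., the agent responds to exactly the strategy he selects.

Learning a commitment from single strategies was studied by Letchford, Conitzer, and Munagala (2009), Peng et al. (2019), and Bacchiocchi et al. (2025). The worst-case bounds are exponential when both players have many actions. Our lower bound follows Peng et al. in hiding an action at one of exponentially many locations. The new ingredient is that these locations have different utility levels.

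Another line of work learns contracts by posting one contract per round (Ho, Slivkins, and Vaughan 2016; Zhu et al. 2023). With $m$ outcomes and unrestricted action sets, the optimal regret is $\tilde\Theta(T^{m/(m+1)})$ (Ai, Simchi-Levi, and Zhong 2026). With $n$ actions, Bacchiocchi et al. (2024) obtain regret $\tilde O(m^nT^{4/5})$. Chen et al. (2024) obtain polynomial sample complexity under stochastic dominance and diminishing returns. Menus let us avoid both the exponential dependence and these assumptions.

Finally, our level menus resemble the subset queries of Angluin (1988). Our accounting uses center-of-gravity cuts (Grünbaum 1960; Bertsimas and Vempala 2004), and volume arguments were applied to revealed preferences by Zadimoghaddam and Roth (2012). The inducibility gap comes from Gan et al. (2023).

## 2 Preliminaries

The principal's strategy space is a compact convex set $\mathcal X\subseteq\mathbb R^m$ with more than one point. The agent has actions $[n]$, where $n\ge2$. The principal's utility $U(x,j)$ and the agent's utility $V(x,j)$ are affine in $x$. For each $j$, both take values in $[-1,1]$ and vary by at most $1$ over $\mathcal X$.

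A *menu* is a nonempty compact set $M\subseteq\mathcal X$. Write $V(x)=\max_jV(x,j)$ and $V(M)=\max_{x\in M}V(x)$. In each round the principal posts a menu $M$. The agent, who is myopic and the same in all rounds, chooses $(x,j)\in M\times[n]$ with $V(x,j)=V(M)$. He may break ties arbitrarily, and the principal observes $(x,j)$. She knows $\mathcal X$, $n$ and $U$, and has no further information about $V$.

Let $\mathrm{OPT}$ be the maximum of $U(x,j)$ over pairs in which $j$ is a best response to $x$. The *gap* of action $j$ is
$$\max_{x\in\mathcal X}\Big(V(x,j)-\max_{k\ne j}V(x,k)\Big).$$
Let $\mathrm{OPT}_\gamma$ be defined like $\mathrm{OPT}$, but over actions with gap at least $\gamma$ (it is $-\infty$ if there are none). Thus $\mathrm{OPT}_\gamma=\mathrm{OPT}$ as soon as one optimal action has gap at least $\gamma$.

Choices do not determine the scale of $V$, so we define learning the agent's type in terms of behavior.

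**Definition 1.** Affine functions $(f_j)_{j\in A}$, with $\emptyset\neq A\subseteq[n]$, form an *$\varepsilon$-surrogate* if, for every menu $M$, every maximizer $(x,j)$ of $f_j(x)$ over $M\times A$ satisfies $V(x,j)\ge V(M)-\varepsilon$.

Two special cases will be important.

**Stackelberg games.** Here $\mathcal X$ is the simplex of mixed strategies over $m$ leader actions, and $U,V$ come from payoff matrices with entries in $[0,1]$.

**Contract design problems.** There are $m$ outcomes with known rewards $r\in[0,1]^m$, and a contract is a payment vector in $\mathcal X=[0,1]^m$. Action $j$ has an outcome distribution $p_j$ and a cost $c_j\in[0,1]$. As usual, some action has cost zero. The utilities are
$$V(x,j)=\langle p_j,x\rangle-c_j,\qquad U(x,j)=\langle p_j,r-x\rangle .$$
In this setting the principal knows neither the $p_j$ nor the $c_j$, and she does **not** observe the action.

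## 3 When Does a Menu Expose an Unseen Action?

This section builds the procedure behind all of our upper bounds. It tests one utility level in a single round, apart from an overhead shared among all tests. Fix a precision $\delta\in(0,1/2)$, to be chosen later, and put
$$\kappa=60n,\qquad \alpha=2\kappa\delta,\qquad \eta=11\kappa\alpha .$$

### 3.1 Reading a Choice

Fix a Euclidean ball $B\subseteq\mathcal X$ of full dimension in the affine hull of $\mathcal X$. In this subsection, use coordinates in which $B$ is the unit ball, and let $v_j$ be the gradient of $V(\cdot,j)$. To *offer* a convex menu $M$ means to post its rounded version
$$M^\circ=(1-\tfrac\delta2)M+\tfrac\delta2B\subseteq\mathcal X .$$

**Lemma 1.** *Suppose the agent chooses $(x',j)$ from $M^\circ$. The principal can compute a point $x\in M$ with $V(x,j)\ge V(M)-\delta$, and an affine function $\phi_j$ with $\phi_j(\mathcal X)=[0,1]$ such that*
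$$V(\cdot,j)=\lambda_j^*\phi_j+b_j^* .$$
*Here $b_j^*=\min_{\mathcal X}V(\cdot,j)\in[-1,1]$ and $\lambda_j^*=\max_{\mathcal X}V(\cdot,j)-b_j^*\in[0,1]$ remain unknown.*

*Proof.* Let $(1-\frac\delta2)x$ be the projection of $x'$ onto $(1-\frac\delta2)M$. Then $x'=(1-\frac\delta2)x+\frac\delta2\nu$ with $\nu\in B$. Mixing a strategy with another of weight $\delta/2$ changes each utility by at most $\delta/2$. Hence $V(x,j)\ge V(M^\circ)-\delta/2\ge V(M)-\delta$.

Since $(1-\frac\delta2)x+\frac\delta2B\subseteq M^\circ$, the vector $\nu$ maximizes $\langle v_j,\cdot\rangle$ over $B$. So $v_j=\|v_j\|\nu$. Let $\phi_j$ be $\langle\nu,\cdot\rangle$, shifted and positively rescaled to have range $[0,1]$. If $\nu=0$, then $v_j=0$ and any direction can be used. ∎

We call $(x,j)$ the *answer* to the offer $M$. Let $A$ be the set of actions seen in answers so far, and fix $\phi_j$ when $j$ first appears. Each algorithm begins by offering $\mathcal X$, so that $A\neq\emptyset$.

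### 3.2 The Principal's Model

For $\theta=(\lambda_j,b_j)_{j\in[n]}\in\mathbb R^{2n}$ and $j\in A$, define the vector $\psi(x,j)$ by $\langle\theta,\psi(x,j)\rangle=\lambda_j\phi_j(x)+b_j$. Let $K$ be the set of $\theta\in([0,3]\times[-1,2])^n$ such that
$$\langle\theta,\psi(x,k)-\psi(z,j)\rangle\ge-2\delta \tag{1}$$
for every past offer $M$ with answer $(x,k)$, every $z\in M$, and every $j\in A$. Only a maximizer $z$ of $\phi_j$ over $M$ matters, so $K$ is a polytope with at most $n$ constraints per round. It shrinks over time.

By Lemma 1, the true vector $\theta^*$ satisfies (1) with $-\delta$ on the right. Each $\psi$ is nonnegative with coordinate sum at most $2$. Therefore
$$\theta^*+[0,\delta/2]^{2n}\subseteq K. \tag{2}$$

Let $\bar\theta$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and let $E=\{\theta:\theta^\top\Sigma^{-1}\theta\le1\}$. We use two standard facts.

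- **(F1)** $\bar\theta+E\subseteq K\subseteq\bar\theta+(2n+1)E$ (Kannan, Lovász, and Simonovits 1995).
- **(F2)** Every closed halfspace that meets $\bar\theta+sE$ contains at least a $1/e-s$ fraction of the volume of $K$ (Bertsimas and Vempala 2004).

After each offer, the principal picks a *center* $\hat\theta\in\bar\theta+\frac1{10}E\subseteq K$. Her *model* is
$$f_j(x)=\langle\hat\theta,\psi(x,j)\rangle\quad(j\in A),\qquad f=\max_{j\in A}f_j .$$
The *width* of a vector $w$ is $\operatorname{wid}(w)=\max_{\theta,\theta'\in K}\langle\theta-\theta',w\rangle$, which is a norm.

Call an offer $M$ with answer $(x,k)$ *productive* if $k\notin A$, or if there are $z\in M$ and $j\in A$ such that $w=\psi(x,k)-\psi(z,j)$ satisfies
$$\langle\hat\theta,w\rangle+2\delta\le\operatorname{wid}(w)/\kappa. \tag{3}$$
Here, and in the stopping rule of Algorithm 1, $A$, $\hat\theta$ and widths are taken just before the round.

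**Lemma 2.** *(a) We always have $\hat\lambda_j>0$, and the width of $K$ along the coordinate $\lambda_j$ is at most $\kappa\hat\lambda_j$.*

*(b) Any sequence of offers contains $O(n\log(1/\delta))$ productive ones.*

*Proof.* Put $\sigma(w)=\sqrt{w^\top\Sigma w}$. By (F1), $\operatorname{wid}(w)\le2(2n+1)\sigma(w)\le\kappa\sigma(w)/10$.

(a) Let $\sigma>0$ be the standard deviation of $\lambda_j$. Since $\lambda_j\ge0$ on $K$, (F1) gives $\bar\lambda_j\ge\sigma$. So $\hat\lambda_j\ge0.9\sigma$, and both claims follow.

(b) At most $n$ offers reveal a new action. If (3) holds, then $w\ne0$ and
$$\langle\bar\theta,w\rangle\le\langle\hat\theta,w\rangle+\sigma(w)/10\le-2\delta+\sigma(w)/5 .$$
So the halfspace $\{\theta:\langle\theta,w\rangle\le-2\delta\}$ meets $\bar\theta+\frac15E$. By (F2), constraint (1) removes at least a $1/e-1/5>1/6$ fraction of the volume of $K$. By (2), this happens at most $2n\log_{6/5}(6/\delta)$ times. ∎

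### 3.3 Testing a Level

The principal specifies a utility level by naming a strategy $y$ at that level.

> **Algorithm 1: Test-Level.** The input is a strategy $y$, or the word *bottom*.
> 1. If the input is *bottom*, let $y$ minimize the current model $f$ over $\mathcal X$.
> 2. Let $M=\{z\in\mathcal X:f(z)\le f(y)\}$. For each $j\in A$, let $z_j$ maximize $\phi_j$ over $M$. Let $F=\{j\in A:f_j(z_j)=f(y)\}$.
> 3. Offer $M$ and receive the answer $(x,k)$.
> 4. If $k$ was already in $A$ and $\operatorname{wid}(\psi(x,k)-\psi(z_j,j))\le\alpha$ for all $j\in F$, stop. Otherwise return to step 1 with the updated model.

Below, $y,f,M,F,z_j$ and $(x,k)$ refer to the last round of the test. We call $(x,k)$ the *witness* of the test. A strategy $z$ is *above* the test if $f(z)\ge f(y)$.

**Lemma 3.** *Every round of Test-Level except possibly the last is productive. When the test stops, the following hold.*

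*(a) $F\ne\emptyset$, and every $j\in F$ satisfies $V(y)-2\alpha\le V(z_j,j)\le V(z_j)\le V(y)+2\alpha$.*

*(b) Every $z$ with $V(z)>V(y)+2\alpha$ is above the test. For the bottom test, every $z$ is above it.*

*(c) If $z$ is above the test, then $V(z,j)\ge V(y)-2\alpha$ for some $j\in F$.*

*(d) $V(x,k)\ge V(y)-\delta$. Every later model $f'$ satisfies $f'_k(x)\ge f'(x)-2\alpha$, and $f'(z)\ge f'(x)-2\alpha$ for all $z$ above the test.*

*Proof.* Suppose $k$ was already in $A$, and put $w_j=\psi(x,k)-\psi(z_j,j)$ for $j\in F$. Then $\langle\hat\theta,w_j\rangle=f_k(x)-f(y)\le0$. If $\operatorname{wid}(w_j)>\alpha=2\kappa\delta$, then (3) holds. This proves the first claim. In the last round all these widths are at most $\alpha$, so
$$\langle\theta,\psi(z_j,j)\rangle\ge\langle\theta,\psi(x,k)\rangle-\alpha\qquad\text{for all }\theta\in K,\ j\in F. \tag{4}$$

Let $z$ be above the test. We claim that $f_j(z)\ge f(y)$ for some $j\in F$. If $f(z)=f(y)$, then $z\in M$, and any $j$ attaining $f(z)$ works. Otherwise, let $z'$ be the last point of $M$ on the segment from $y$ to $z$, and let $f_j$ be the piece of $f$ active just after $z'$. Then $f_j(z')=f(y)$, so $j\in F$, and $f_j$ increases along the segment. This proves the claim.

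Since $\hat\lambda_j>0$, the claim gives $\phi_j(z)\ge\phi_j(z_j)$. Since $\lambda_j\ge0$ on $K$, (4) now yields
$$\langle\theta,\psi(z,j)\rangle\ge\langle\theta,\psi(x,k)\rangle-\alpha\qquad\text{for all }\theta\in K. \tag{5}$$

Take $\theta=\theta^*$ and recall that $V(x,k)\ge V(M)-\delta\ge V(y)-\delta$. Then (5) gives $V(z,j)\ge V(M)-2\alpha$, which proves (c). The case $z=y$ shows that $F\ne\emptyset$ and $V(M)\le V(y)+2\alpha$. This proves (b) and, together with (4), proves (a).

Finally, every later center satisfies (5). It also satisfies the constraints (1) of this round with $z=x$. Hence $f'_k(x)\ge f'(x)-2\delta$ and $f'(z)\ge f'_k(x)-\alpha$. As $2\delta\le\alpha$, (d) follows. ∎

Consequently, **any $N$ adaptively chosen tests take $N+O(n\log(1/\delta))$ rounds in total**.

## 4 When Can We Dispense with the Oracle?

We first show that every agent can be learned with no oracle, type list or nondegeneracy assumption.

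**Theorem 1.** *For every $\varepsilon\in(0,1]$, the principal can learn an $\varepsilon$-surrogate in $O(1/\varepsilon+n\log n)$ rounds.*

The model changes between tests, so we need a way to transfer old tests to the final model. Say that $(x,j)$ and $(x',k)$, with $j,k\in A$, form a *near-tie* if
$$\min\{f_j(x),f_k(x')\}\ge\max\{f(x),f(x')\}-2\alpha .$$
For fixed $(j,k)$, such pairs $(x,x')$ form a compact convex set. If it is nonempty, select one pair that minimizes $\phi_j(x)$ and one that maximizes it.

The procedure **Calibrate** works as follows. While some selected near-tie of the current model has $\operatorname{wid}(\psi(x,j)-\psi(x',k))>6\kappa\alpha$, it offers the segment $[x,x']$. When it stops, the model is called *calibrated*.

**Lemma 4.** *Every round of Calibrate is productive. A calibrated model has the following properties.*

*(a) Every near-tie satisfies $|V(x,j)-V(x',k)|\le\eta$.*

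*(b) If $f_k(x)\ge f(x)-2\alpha$ and $f_j(z)=f(z)\ge f(x)-2\alpha$, then $V(z,j)\ge V(x,k)-(n+1)\eta$.*

*Proof.* Suppose the answer to $[x,x']$ is $(z,l)$, with $l$ already in $A$. By convexity, $f_l(z)\le\max\{f(x),f(x')\}$. So both $\psi(z,l)-\psi(x,j)$ and $\psi(z,l)-\psi(x',k)$ have inner product at most $2\alpha$ with $\hat\theta$. By the triangle inequality, one of them has width greater than $3\kappa\alpha$, and it satisfies (3).

(a) Take a convex combination $(\bar x,\bar x')$ of the two selected near-ties with $\phi_j(\bar x)=\phi_j(x)$. It is a near-tie of width at most $6\kappa\alpha$. Both $f_k(x')$ and $f_k(\bar x')$ are within $2\alpha$ of $f_j(x)$, so $|\phi_k(x')-\phi_k(\bar x')|\le4\alpha/\hat\lambda_k$. By Lemma 2(a), $w=\psi(x,j)-\psi(x',k)$ has width at most $10\kappa\alpha$. Thus $|\langle\theta^*,w\rangle|\le2\alpha+10\kappa\alpha\le\eta$.

(b) If $f(z)\le f(x)$, the two pairs form a near-tie and (a) applies. Otherwise, let $x'$ be the last point on the segment from $x$ to $z$ with $f(x')=f(x)$. By convexity, $f$ is strictly increasing from $x'$ to $z$. Let $f_{j_1},\dots,f_{j_p}$ be its successive pieces there, so that $p\le n$.

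Each $\phi_{j_i}$ increases along the segment, so each $V(\cdot,j_i)$ is nondecreasing along it. Follow these pieces from $(x,k)$ to $(z,j)$. True utility can drop only in passing from $(x,k)$ to $(x',j_1)$, at the $p-1$ breakpoints, and in passing from $(z,j_p)$ to $(z,j)$. Each of these $p+1$ transitions is a near-tie and loses at most $\eta$. ∎

*Proof of Theorem 1.* Let $N=\lceil2/\varepsilon\rceil$, and choose $\delta$ so that $\eta\le\varepsilon/(2(n+2))$.

> **Algorithm 2: Learn-Surrogate.**
> 1. Offer $\mathcal X$, and let $y_N$ be the strategy in the answer.
> 2. Run Test-Level(*bottom*), and let $y_0$ be its final strategy $y$. This is test $0$.
> 3. For $i=1,\dots,N-1$, run Test-Level on $y_i=y_0+\frac iN(y_N-y_0)$. This is test $i$.
> 4. Run Calibrate and output the model.

We show that *every* calibrated model obtained after step 3 is an $\varepsilon$-surrogate. Fix a menu $M$. Let $(z,j)$ maximize the model over $M\times A$, and let $z'$ maximize $V$ over $M$.

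Let $i\le N-1$ be the largest index such that $z'$ is above test $i$. It exists because every strategy is above test $0$. We have $V(z')\le V(y_{i+1})+2\alpha$. This follows from Lemma 3(b) if $i+1<N$, and from $V(y_N)\ge V(\mathcal X)-\delta$ otherwise. Each $V(\cdot,l)$ changes by at most $1/N$ between $y_i$ and $y_{i+1}$, so
$$V(M)\le V(y_i)+1/N+2\alpha .$$

Let $(x,k)$ be the witness of test $i$. By Lemma 3(d), the current model satisfies $f_k(x)\ge f(x)-2\alpha$ and $f(z)\ge f(z')\ge f(x)-2\alpha$. Lemma 4(b) gives
$$V(z,j)\ge V(y_i)-\delta-(n+1)\eta\ge V(M)-1/N-(n+2)\eta\ge V(M)-\varepsilon .$$

All but at most $N$ rounds are productive. With the largest permitted $\delta$, the total is $O(1/\varepsilon+n\log(n/\varepsilon))$. This is $O(1/\varepsilon+n\log n)$, because $n\ln(1/\varepsilon)\le n\ln n+1/\varepsilon$. ∎

A $\gamma/2$-surrogate must include every action with gap at least $\gamma$, and Algorithm 2 includes only actions that the agent has actually played. So menus implement the oracle assumed by Han, Albert, and Xu.

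**Corollary 1.** *In $O(1/\gamma+n\log n)$ rounds, the principal finds, for every action with gap at least $\gamma$, a strategy to which that action is a best response.*

We next turn to the principal's own utility. Once the levels have been inspected at resolution $\gamma$, further accuracy has only a logarithmic cost.

**Theorem 2.** *Given $\gamma,\varepsilon\in(0,1]$, the principal can find, in $O(1/\gamma+n\log(n/\varepsilon))$ rounds, a strategy $x$ and an exact best response $j$ to it such that $U(x,j)\ge\mathrm{OPT}_\gamma-\varepsilon$.*

*Proof.* Run Algorithm 2 with accuracy $\gamma/2$ and with $\eta=\varepsilon\gamma/(4(n+2))$. Then repeat the following steps.

1. Let $(\hat x,\hat\jmath)$ maximize $U(x,j)$ subject to $j\in A$ and $f_j(x)\ge f_k(x)+2\alpha$ for all $k\in A\setminus\{j\}$. If this is infeasible, output any past choice of the agent.
2. Offer $\{\hat x\}$. If the agent plays $\hat\jmath$, output the pair he chose from the rounded menu. Otherwise run Calibrate.

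Suppose he plays $k\ne\hat\jmath$. Either $k$ is new, or $w=\psi(\hat x,k)-\psi(\hat x,\hat\jmath)$ has $\langle\hat\theta,w\rangle\le-2\alpha$ and satisfies (3). Thus every unsuccessful round is productive. The total number of rounds is
$$O\big(1/\gamma+n\log(n/(\varepsilon\gamma))\big)=O\big(1/\gamma+n\log(n/\varepsilon)\big).$$

Assume $\mathrm{OPT}_\gamma>-\infty$, and let $(x^*,j^*)$ attain it. Let $x^\circ$ be a strategy at which $j^*$ beats all other actions by at least $\gamma$. Every model used in step 1 is a $\gamma/2$-surrogate. Applying Definition 1 to $\{x^\circ\}$ shows that $j^*\in A$ and that
$$\mu(x)=f_{j^*}(x)-\max_{k\in A\setminus\{j^*\}}f_k(x)$$
is nonnegative at $x^\circ$. (If $A=\{j^*\}$, set $\mu=+\infty$.)

Put $x^\dagger=(1-\frac\varepsilon2)x^*+\frac\varepsilon2x^\circ$. On the segment $[x^\circ,x^\dagger]$, action $j^*$ truly beats all others by at least $\varepsilon\gamma/2>\eta$. A point of this segment with $\mu\in[0,2\alpha]$ would give a near-tie contradicting Lemma 4(a). By continuity, $\mu(x^\dagger)>2\alpha$.

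So $(x^\dagger,j^*)$ is feasible in step 1, and $U(\hat x,\hat\jmath)\ge\mathrm{OPT}_\gamma-\varepsilon/2$. Rounding the final menu loses at most $\delta/2\le\varepsilon/2$. ∎

Suppose an optimal action has gap at least $\gamma$ and ties favor the principal. Taking $\varepsilon=1/T$ and then committing to the output gives regret $O(1/\gamma+n\log(nT))$ against $T\cdot\mathrm{OPT}$.

Every offered menu is a point, a segment, or $\mathcal X$ cut by at most $n$ halfspaces. If $\mathcal X$ is an explicitly given polytope, the agent can therefore make his choice by solving $n$ linear programs. In each round the principal needs polynomially many linear programs, one projection, and one center. A center can be found with high probability in polynomial time by sampling (Bertsimas and Vempala 2004).

## 5 When Is No Gap Needed?

In contract design, the dependence on the gap disappears, even though actions are hidden.

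**Theorem 3.** *In every contract design problem with at most $n$ actions, and for every $\varepsilon\in(0,1/2]$, the principal can find in $O(n\log(n/\varepsilon))$ rounds a contract that earns at least $\mathrm{OPT}-\varepsilon$ under every best response. She needs to observe only the selected contracts, and all her menus lie in $[0,1]^m$. In particular, she can achieve regret $O(n\log(nT))$ over $T$ rounds.*

The reason is that the *welfare*
$$W_j=U(x,j)+V(x,j)=V(r,j)$$
does not depend on $x$. Suppose the principal wants utility $u$, and the best action available at agent utility level $t$ has welfare $W_j<t+u$. Lower levels cannot offer greater welfare, so she can skip directly to level $W_j-u$. Each action causes at most one such jump.

We use the following conversion, due to Dütting, Roughgarden, and Talgam-Cohen (2021).

**Lemma 5.** *Suppose $V(z,j)\ge V(z)-\beta$, and let $\hat x=(1-\tau)z+\tau r$ with $\tau\in(0,1)$. Every best response $k$ to $\hat x$ satisfies $U(\hat x,k)\ge U(z,j)-\tau-\beta/\tau$.*

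*Proof.* For every action $l$, we have $V(\hat x,l)=V(z,l)+\tau U(z,l)$. Comparing $k$ with $j$ gives $U(z,k)\ge U(z,j)-\beta/\tau$. Also $U(\hat x,k)=(1-\tau)U(z,k)\ge U(z,k)-\tau$. ∎

*Proof of Theorem 3.* Among actions with the same distribution, only a cheapest one is ever played. We may therefore assume that the $p_j$ are distinct. The vector $\nu$ in Lemma 1 is computed from the selected contract alone, and it is a positive multiple of $p_j$. Since $p_j$ sums to one, every offer reveals $p_j$. The principal thus recognizes the action and knows $U(\cdot,j)$. Numbering actions in order of appearance, she can use all of Section 3.

Set $\tau=\varepsilon/6$, and choose $\delta$ so that $\alpha=\tau^2/7$. Note that $4\alpha\le\tau$. Constant contracts give levels of known height, since $V(t\mathbf 1)=t$ for $t\in[0,1]$.

After offering $\mathcal X$, the principal bisects on $t$ with the two-item menus $\{r,t\mathbf1\}$. In $O(\log(1/\varepsilon))$ rounds she obtains $\hat W$ with $|\hat W-V(r)|\le\alpha$. These two-item rounds are not recorded in $K$. She then uses the following procedure.

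> **Algorithm 3: Reach-Target.** The input is a target $u\ge\tau$.
> 1. Set $t\leftarrow\hat W-u$.
> 2. If $t<0$, return *fail*.
> 3. Run Test-Level$(t\mathbf1)$. Let $j\in F$ maximize $U(z_j,j)$, and call this value $g$.
> 4. If $g\ge u-\tau$, return $(1-\tau)z_j+\tau r$.
> 5. Otherwise set $t\leftarrow t+g-u$ and go to step 2.

The level $t$ only decreases. So throughout, $t\le V(r)+\alpha-\tau\le V(r)-3\alpha$, and each tested $t\mathbf1$ lies in $\mathcal X$.

*The procedure makes at most $n+1$ tests.* Each execution of step 5 lowers $t$ by more than $\tau\ge4\alpha$. By Lemma 3(a), the new level
$$t+g-u=W_j-u+\big(t-V(z_j,j)\big)$$
is within $2\alpha$ of $W_j-u$. So the same action cannot lead to step 5 twice.

*A returned contract earns at least $u-3\tau$.* By Lemma 3(a), $V(z_j,j)\ge V(z_j)-4\alpha$. Lemma 5 gives utility at least $g-\tau-4\alpha/\tau\ge u-3\tau$.

*The procedure succeeds if $u\le\mathrm{OPT}-2\tau$.* Let $(x^*,j^*)$ be optimal. Put $t^*=V(x^*)\ge0$ and $W^*=W_{j^*}=\mathrm{OPT}+t^*$. We show that $t\ge t^*+\tau$ always holds, which rules out failure. Initially,
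$$t\ge V(r)-\alpha-u\ge W^*-\alpha-u\ge t^*+\tau .$$

Suppose the inequality holds at some test, and let $x_s=(1-s)x^*+sr$. Since $t^*<t+3\alpha\le V(r)$, some $s\in(0,1]$ has $V(x_s)=t+3\alpha$. Moreover $s\ge V(x_s)-V(x^*)\ge\tau$.

By Lemma 3(b) and (c), some $l\in F$ has $V(x_s,l)\ge t-2\alpha=V(x_s)-5\alpha$. The affine function $V(\cdot,l)-V(\cdot,j^*)$ is thus at least $-5\alpha$ at $x_s$ and at most $0$ at $x^*$. Its value at $r$, which is $W_l-W^*$, is therefore at least $-5\alpha/s\ge-5\alpha/\tau$. If step 5 is executed, the new level satisfies
$$t+g-u\ \ge\ t+W_l-V(z_l,l)-u\ \ge\ W^*-\frac{5\alpha}\tau-2\alpha-u\ \ge\ W^*-\tau-u\ \ge\ t^*+\tau .$$

*Choosing the target.* Bisect over the multiples of $\tau$, keeping a successful lower endpoint and a failed upper endpoint. Initially, declare $0$ successful, with the contract $r$, and declare $\lceil1/\tau\rceil\tau$ failed. Every failed target exceeds $\mathrm{OPT}-2\tau$. When the endpoints are adjacent, the lower one exceeds $\mathrm{OPT}-3\tau$. Its contract earns at least $\mathrm{OPT}-6\tau=\mathrm{OPT}-\varepsilon$.

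There are $O(n\log(1/\varepsilon))$ tests in all, and they share one set $K$. By Lemmas 2 and 3, they take $O(n\log(n/\varepsilon))$ rounds. For the regret bound, take $\varepsilon=1/T$ and post the output in all remaining rounds. ∎

This round complexity is nearly optimal.

**Proposition 1.** *Let $m=n\ge3$ and $\varepsilon\le(2n)^{-4}$. Finding an $\varepsilon$-optimal contract with probability $1/2$ requires $\Omega(n\log(1/\varepsilon)/\log n)$ rounds, even if actions are observed and all $p_j$ are known.*

The proof is a counting argument, given in Appendix A. Appendix B shows that Theorems 1–3 tolerate inverse-polynomial errors in the agent's choices, so they do not rely on his optimizing with infinite precision.

## 6 When Are Exponentially Many Rounds Necessary?

We now show that the term $1/\gamma$ in Theorem 2 is unavoidable, and that the speedup requires large menus.

**Theorem 4.** *For every $d\ge1$ there are two families of $2^d$ Stackelberg games, with $m=d+1$, $n=d+2$, $\mathrm{OPT}=1$, and ties broken in favor of the leader. For a uniformly random game from the family and any randomized $Q$-round algorithm, the following hold.*

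*(a) In the first family, the optimal action has gap at least $\gamma=2^{-d-10}$, and all payoffs are multiples of $\gamma$. With arbitrary menus, the probability of outputting a strategy with positive leader utility is at most $(Q+1)2^{-d}$. The same bound holds for outputting a $\gamma/2$-surrogate.*

*(b) In the second family, the optimal action has gap at least $1/(48d^2)$. With menus of at most $k$ strategies, the probability of outputting a strategy with positive leader utility is at most $(kQ+1)2^{-d}$.*

*Proof.* Write leader strategies as $(x_0,\dots,x_d)$. Fix $\rho\in(0,1]$ and positive numbers $a_i,q_i$ for $i\in[d]$, with $\sum a_i\le1$ and $\sum q_i\le1$.

The follower has $d+1$ *public* actions, with payoffs
$$g(x)=\sum_{i=1}^da_ix_i\qquad\text{and}\qquad g(x)+4(x_i-q_i),\quad i\in[d].$$
Their maximum is $G=g+4h$, where $h(x)=\max\{0,\max_i(x_i-q_i)\}$. In the game indexed by $S\subseteq[d]$, he also has a *secret* action with payoff
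$$\ell_S(x)=g(x)+\rho+\sum_{i\in S}a_i(x_i-q_i)-\sum_{i\in[d]\setminus S}a_ix_i .$$
The leader gets $1$ from the secret action and $0$ from the others. All follower payoffs lie in $[-4,5]$, so the map $v\mapsto(v+4)/16$ puts them in $[0,1]$. We compute with the payoffs before this normalization.

Let $x^S$ put mass $q_i$ on each $i\in S$ and the remaining mass on $0$. Put $t_S=g(x^S)=\sum_{i\in S}a_iq_i$. At $x^S$ the secret action leads by $\rho$, so its normalized gap is at least $\rho/16$.

Define $D_S(x)=\sum_{i=1}^da_i|x_i-x_i^S|$, so that $|g(x)-t_S|\le D_S(x)$. Since $x_i-q_i\le-|x_i-q_i|+2h(x)$, we have
$$\ell_S\le g+\rho-D_S+2h=G+\rho-(D_S+2h). \tag{6}$$

Say that a menu $M$ *exposes* $S$ if some optimal choice from $M$ in game $S$ uses the secret action, at a strategy $x$. In that case (6) gives $D_S(x)+2h(x)\le\rho$. Hence $G(x)\ge t_S-\rho$ and $\ell_S(x)\le t_S+\rho+2h(x)\le t_S+2\rho$. Since $G(x)\le\max_MG\le\ell_S(x)$, we obtain
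$$D_S(x)\le\rho\qquad\text{and}\qquad\big|\max\nolimits_MG-t_S\big|\le2\rho. \tag{7}$$

For (a), take $a_i=2^{-\lceil i/2\rceil-1}$, $q_i=2^{-\lfloor i/2\rfloor-2}$ and $\rho=2^{-d-6}$. Then $a_iq_i=2^{-i-3}$, so the levels $t_S$ are distinct multiples of $8\rho$. The quantity $\max_MG$ does not depend on $S$. By (7), *every menu exposes at most one $S$*.

For (b), take $a_i=q_i=1/d$ and $\rho=1/(3d^2)$. For $S\ne S'$ we have $D_S(x)+D_{S'}(x)\ge1/d^2>2\rho$. By (7), a menu of $k$ strategies exposes at most $k$ sets.

Now fix the algorithm's randomness, and run it against a follower who has only the public actions and a fixed tie-breaking rule. Let the follower in game $S$ use that same rule on menus that do not expose $S$. Unless one of the $Q$ menus of this run exposes $S$, the run in game $S$ is identical. Its output, viewed as a singleton menu, exposes at most one further set. Averaging over $S$ and the randomness gives both bounds on finding a strategy.

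Finally, in the first family the secret action of game $S$ leads by $\rho$ at $x^S$. By (6), it trails by at least $7\rho$ at every other $x^{S'}$. A $\gamma/2$-surrogate therefore determines $S$, and the same count applies. ∎

Part (a) gives a lower bound of $\Omega(1/\gamma)$ rounds even when $m$, $n$ and the bit length of the payoffs are all $O(\log(1/\gamma))$. It also explains why one menu suffices for the instance of Peng et al. All hiding places in that instance have the same utility level, so a single menu can compare them.

Part (b) gives an exponential separation. Its games need $2^{\Omega(m)}$ rounds with single strategies or polynomial-size menus, whereas Theorem 2 solves them in $O(m^2)$ rounds. Table 1 collects these comparisons.

| Problem | Single strategies | Menus |
|---|---|---|
| Stackelberg games with gap $\gamma$: rounds | $2^{\Omega(m)}$ for $\gamma=\Theta(m^{-2})$ (Theorem 4b) | $O(1/\gamma+n\log\frac n\varepsilon)$ and $\Omega(1/\gamma)$ (Theorems 2, 4a) |
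| Stackelberg games in general: rounds | $2^{\Omega(m)}$ (Peng et al. 2019) | $2^{\Omega(m)}$ (Theorem 4a) |
| Contracts with $n$ hidden actions: regret | $\tilde O(m^nT^{4/5})$ (Bacchiocchi et al. 2024) | $O(n\log(nT))$ (Theorem 3) |

*Table 1: Learning without an action-informed oracle.*

## 7 Conclusion

A menu can search an entire utility level for an unseen action, in any dimension. In general principal-agent problems, the worst-case number of levels to search is $\Theta(1/\gamma)$. In contract design, welfare tells the principal which level to search next, and the number of rounds is nearly linear in the number of actions and logarithmic in the accuracy.

Several questions remain. One is to close the factor of $\log n$ between Theorem 3 and Proposition 1. Another is to handle a population of unknown agents, one of whom is drawn anonymously in each round. It would also be useful to know which problems besides contract design allow most levels to be skipped.

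## Appendix A: Omitted Proof of Section 5

*Proof of Proposition 1.* Let $d=n-1$ and $c=1/(2d^2)$. The outcomes are $0,\dots,d$, with $r_0=0$ and $r_i=1$ for $i\ge1$.

Action $0$ is uniform on $[d]$ and costs $c$. Action $i\in[d]$ has the same distribution, except that the mass of outcome $i$ moves to outcome $0$, and it costs $c-s_i$. Fix $s_d=c$. Draw $s_1,\dots,s_{d-1}$ independently and uniformly from the multiples of $2\varepsilon$ in $[0,c]$. The number of instances is at least
$$(4n^2\varepsilon)^{-(n-2)}\ge\varepsilon^{-(n-2)/2}.$$

Action $0$ is a best response exactly when $(x_i-x_0)/d\ge s_i$ for all $i\in[d]$, and it earns the principal $1-\sum_{i=1}^d x_i/d$. Other actions earn at most $1-1/d$. Hence $\mathrm{OPT}=1-\sum s_i\ge1-1/(2d)$. An $\varepsilon$-optimal contract must induce action $0$ and satisfy $0\le x_i/d-s_i\le\varepsilon$ for every $i$. It therefore determines the instance.

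For each menu and action $j$, fix a maximizer of $\langle p_j,\cdot\rangle$ for the agent to select. This choice does not depend on the costs. Fix also the algorithm's randomness and the outcome that each action would produce in each round. The transcript is then determined by the sequence of actions, so a $Q$-round algorithm has at most $n^Q$ outputs. Success with probability $1/2$ requires $n^Q\ge\frac12\varepsilon^{-(n-2)/2}$. ∎

## Appendix B: Inexact Choices

Suppose the agent's choice from each posted menu is only within $\xi$ of optimal. Let $\mathcal X\subseteq R\cdot B$ in the coordinates of Section 3.1. For contracts, $R=\sqrt m$.

**Proposition 2.** *Theorems 1–3 hold with the same asymptotic round bounds if $\xi$ is at most a suitable inverse polynomial in $n$, $R$, $1/\varepsilon$ and, for Theorem 2, $1/\gamma$. The action output in Theorem 2 is then a $\xi$-best response.*

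*Proof.* Run the algorithms with $\varepsilon/2$ and $\gamma/2$, and round menus with weight $\delta/4$ in place of $\delta/2$. We show that every finite run satisfies the conclusions of Lemma 1 for a nearby utility $V'$. These conclusions are all that the analysis uses about answers to offers.

The proof of Lemma 1 now gives $V(x,j)\ge V(M)-\delta/2-\xi$ and $\|v_j\|-\langle v_j,\nu\rangle\le4\xi/\delta$. Since $\|v_j\|\le1/2$ and $\|\nu\|\le1$,
$$\big\|v_j-\|v_j\|\nu\big\|^2\le2\|v_j\|\big(\|v_j\|-\langle v_j,\nu\rangle\big)\le4\xi/\delta. \tag{8}$$

*Observed actions.* Put $\zeta=R\sqrt{4\xi/\delta}$. For each action seen, replace $v_j$ by $\|v_j\|\nu$, using the vector $\nu$ from its first appearance. Then divide all agent utilities by $1+2\zeta$. The resulting $V'$ meets the normalization of Section 2 and is within $3\zeta$ of $V$. If $\xi+6\zeta\le\delta/2$, the conclusions of Lemma 1 hold for $V'$.

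A surrogate for $V'$ is a surrogate for $V$ with additional error $6\zeta$. An action with gap $\gamma$ under $V$ has gap at least $\gamma-6\zeta\ge\gamma/2$ under $V'$. In the notation of Theorem 2, mixing $x^*$ with weight $6\zeta/\gamma$ of $x^\circ$ makes $j^*$ a best response under $V'$. So the benchmark falls by at most $6\zeta/\gamma$.

*Hidden actions.* Here $\|v_j\|\ge1/(2\sqrt m)$. By (8), each offer yields a probability vector $\tilde p$ with $\|\tilde p-p_j\|_1\le\zeta$, where now $\zeta=O(m\sqrt{\xi/\delta})$. If an earlier representative is within $2\zeta$ of $\tilde p$, the principal uses its label. Otherwise she opens a new label with representative $\tilde p$. Each action opens at most one label.

Suppose $j$ receives the label opened by $j'$. Then $\|p_j-p_{j'}\|_1\le4\zeta$. Both actions have been $\xi$-best responses, so $|c_j-c_{j'}|\le4\zeta+\xi$. Reporting $j'$ in place of $j$ thus changes the agent's utility by $O(\zeta+\xi)$.

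Let $(U',V')$ be the instance in which each action that opens a label has its representative as its distribution. It is within $\zeta$ of $(U,V)$, and for small $\xi$ the conclusions of Lemma 1 hold for it. Running the initial bisection to accuracy $\alpha/2$ also gives $|\hat W-V'(r)|\le\alpha$.

By Lemma 5, the optimum of this instance is at least $\mathrm{OPT}-O(\sqrt\zeta)$. The pair $(z_j,j)$ behind a returned contract is a $(4\alpha+2\zeta)$-best response under $V$. Applying the proof of Lemma 5 in the true instance, to $\xi$-best responses, costs a further $O((\zeta+\xi)/\tau)$.

In both cases $\delta$ is inverse polynomial in the stated parameters. An inverse-polynomial $\xi$ therefore meets all these conditions and makes the additional loss at most $\varepsilon/2$. ∎
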